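# FALSE POSITIVES IN VALIDATION-TUNED QUANTILE REGRESSION WITH CORRELATED PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle theory of SCAD penalized quantile regression concerns a suitable local minimizer at a suitable penalty level. In computation, Wu and Liu (2009) run the difference convex algorithm (DCA) from the unpenalized fit and choose the penalty level on an independent sample. We ask how many noise variables this procedure retains when the number $d$ of predictors grows and the predictors are correlated. The answer depends on a design constant $\kappa\ge1$, the root of an explicit equation. If $af(0)>\kappa$, where $a$ is the SCAD parameter and $f$ the error density, the number of false positives divided by $2\log d$ converges to the maximizer of an integrated Brownian motion with drift. This limit is the same for all stationary solutions and is free of the correlation, the error law and the quantile level. If $af(0)<\kappa$, the procedure returns the oracle estimator, so collinear noise variables can make it consistent. The global minimizer gains nothing from collinearity, and DCA started at zero always obeys the logarithmic law.

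*Key words and phrases:* Collinearity, DCA, false positives, oracle, quantile regression, SCAD, validation.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how predictors act on each part of the distribution of a response. When there are many candidate predictors, it is usually combined with a penalty that removes the irrelevant ones. The SCAD penalty of Fan and Li (2001) is a common choice because it leaves large coefficients unshrunk. Wu and Liu (2009) established its oracle property for quantile regression and proposed DCA for the computation. Wang, Wu and Li (2012) extended the theory to high dimensions. Fan, Xue and Zou (2014) showed that the local linear approximation (LLA) algorithm reaches the oracle estimator when the penalty level is large enough.

These results take the penalty level as given. The numerical work of Wu and Liu (2009) uses a specific recipe instead: start DCA at the unpenalized fit, repeat over a grid of levels, and keep the fit with the smallest check loss on an independent sample of the same size. Their tables count the noise variables that are removed. How many remain, and how does this depend on the correlation of the design and on the starting point?

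Previous work suggests that such tuning overfits. In fixed dimension, validation with a nonvanishing training fraction is inconsistent for least squares (Shao, 1993), and so is generalized cross-validation for the SCAD (Wang, Li and Tsai, 2007). In high dimensions, consistency has been obtained from BIC-type criteria (Wang, Kim and Li, 2013; Lee, Noh and Park, 2014) or by letting the training fraction tend to zero (Feng and Yu, 2019). For the cross-validated LASSO, Chetverikov, Liao and Chernozhukov (2021) bound the selected model size up to logarithmic factors. In the opposite direction, Meinshausen (2007) conjectured that cross-validation is consistent for the relaxed LASSO. We know of no published limit law for the number of false positives under validation, and of no sharp threshold in terms of the correlation.

In this work we obtain both. Above the threshold, every way of choosing stationary points leaves about $2T\log d$ noise variables, where $T$ has a universal distribution. Below it, the recipe of Wu and Liu leaves none. Their starting point therefore has the largest possible region of consistency, boundary aside. This region is strictly larger than that of the global minimizer, and it grows with collinearity.

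The reason is as follows. A noise variable can enter the fit with a tiny coefficient, which a tuning sample cannot detect. A group of correlated noise variables can also be trapped on the flat part of the penalty with large coefficients, which a tuning sample does detect. If some group is trapped at every level at which tiny coefficients can occur, validation rejects all those levels.

Section 2 defines the estimators and Section 3 states their asymptotic properties. Section 4 evaluates the threshold in two examples, and Section 5 discusses limitations. The proofs are in the Supplement.

## 2. Penalized linear quantile regression

Let $\{(x_i,y_i),\,i=1,\dots,n\}$ be a training sample with $x_i\in\mathbb R^d$. Fix $\tau\in(0,1)$ and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$.

### 2.1 SCAD and DCA

For fixed $a>2$, the SCAD penalty is given by $p_\lambda(0)=0$ and $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. The objective is

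$$Q_\lambda(b)=\sum_{i=1}^n\rho_\tau(y_i-x_i^Tb)+n\sum_{j=1}^dp_\lambda(|b_j|).\tag{2.1}$$

Given $b^{(t)}$, DCA takes $b^{(t+1)}$ to be a minimizer of

$$\sum_{i=1}^n\rho_\tau(y_i-x_i^Tb)+n\sum_{j=1}^d(\lambda|b_j|-h_jb_j),\qquad h_j=\{\lambda-p'_\lambda(|b^{(t)}_j|)\}\operatorname{sign}(b^{(t)}_j).\tag{2.2}$$

We call $b$ *stationary* if it minimizes (2.2) when $b^{(t)}=b$. Up to a constant, (2.2) majorizes $Q_\lambda$, touches it at $b^{(t)}$, and depends continuously on $b^{(t)}$. Hence global minimizers and limit points of DCA are stationary. The iterates are bounded when the design has full column rank, and by the *output* of DCA we mean any limit point.

### 2.2 Tuning

Let $\Lambda\subset(0,\infty)$ be a finite deterministic grid. A *stationary path* assigns a stationary point $b_\lambda$ to each $\lambda\in\Lambda$, as a measurable function of the training sample. Given an independent tuning sample $\{(x_i',y_i'),\,i=1,\dots,m\}$ from the same population, set

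$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}\sum_{i=1}^m\rho_\tau(y'_i-x_i'^Tb_\lambda),\qquad\hat\beta=b_{\hat\lambda}.$$

Ties may be broken arbitrarily.

## 3. Asymptotic properties

We work with the model

$$y_i=x_i^T\beta_0+\epsilon_i,\qquad\beta_0=(\beta_{10}^T,0^T)^T,\tag{3.1}$$

where $s\ge1$ and $\beta_{10}\in\mathbb R^s$ are fixed and $\beta_{\min}=\min_{j\le s}|\beta_{0j}|>0$. The oracle estimator $\hat\beta^o$ is the unpenalized fit on the first $s$ predictors, padded with zeros. Write $d_0=d-s$ and $\omega^2=\tau(1-\tau)$, and let

$$\mathrm{FP}=\#\{j>s:\hat\beta_j\ne0\}.$$

We impose the following conditions, with constants independent of $n$.

(i) *Errors.* The $\epsilon_i$ are i.i.d., independent of the predictors, and have $\tau$-th quantile zero. Their density $f$ is bounded and is Lipschitz near zero, and $f_0=f(0)>0$.

(ii) *Design.* The $x_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}=1$ and all eigenvalues of $\Sigma$ at least $c_0>0$. For some metric $D$ on $\{1,\dots,d\}$ and some $\gamma>2\nu>0$,
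$$\#\{j:D(j,k)\le r\}\le C_0(1+r)^\nu,\qquad|\Sigma_{jk}|\le C_0\{1+D(j,k)\}^{-\gamma}.$$

(iii) *Sizes.* We have $d\to\infty$, $d\le n^\alpha$ for some $\alpha<1/3$, and $m/n\to\theta\in(0,\infty)$.

(iv) *Grid.* We have $\log|\Lambda|=o(\log d)$, and no grid point is within $n^{-1/4}$ of $\beta_{\min}/a$. With $\lambda_*=\omega(2\log d_0/n)^{1/2}$, for each $C>1$,
$$\sup_{1/2\le x\le C}\operatorname{dist}(x,\Lambda/\lambda_*)=o(1/\log d).$$

Condition (ii) covers serial, spatial and block correlation, and does not require stationarity. It makes $\hat\beta^o$ almost surely unique. If $d$ is a power of $n$, Condition (iv) holds for a geometric grid on $[1/n,n]$ with ratio $1+(\log n)^{-2}$, after deleting at most one point.

For each noise index $k>s$, define

$$\mu_k^2=\min\big\{v^T\Sigma v:\ v_k\ne0,\ \ v_j=0\text{ for }j\le s,\ \ |v_j|\ge1\text{ whenever }v_j\ne0\big\}.\tag{3.2}$$

This is the smallest variance of a combination of noise variables that involves the $k$-th and has no small coefficient. It is analogous to the minimum distance in sequence detection (Forney, 1972). Clearly $c_0\le\mu_k^2\le1$. Let $\kappa=\kappa_n$ be the positive root of

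$$\sum_{k>s}d_0^{-\kappa^2\mu_k^2}=1.\tag{3.3}$$

Then $1\le\kappa\le c_0^{-1/2}$.

### 3.1 The number of false positives

Let $B$ be a standard Brownian motion and put

$$X(t)=\int_0^t\frac{B(r)}r\,dr,\qquad T=\operatorname*{argmax}_{t\ge0}\{X(t)-t\}.$$

**Lemma 1.** *The maximizer $T$ is almost surely unique and strictly positive, and $ET\le1$.*

**Theorem 1 (False positives).** *Assume Conditions (i)–(iv) and $af_0>\limsup\kappa_n$. Then every stationary path satisfies:*

*(a) Logarithmic law: $\mathrm{FP}/(2\log d)\xrightarrow{\mathcal L}T/\theta$.*

*(b) Estimation: $\sqrt n(\hat\beta_j-\hat\beta_j^o)\xrightarrow{P}0$ for $j\le s$, and*
$$\frac{nf_0^2}{\omega^2}\|\hat\beta-\hat\beta^o\|^2-\frac{\mathrm{FP}}{\log d}\xrightarrow{P}0.$$

Thus the sparsity half of the oracle property fails with probability tending to one, while asymptotic normality survives. All the false positives together add only $O_p(1/n)$ to the squared error.

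### 3.2 The unpenalized start

The threshold in Theorem 1 is sharp, and the algorithm of Wu and Liu (2009) attains it.

**Theorem 2 (Oracle).** *Assume Conditions (i)–(iv) and $af_0<\liminf\kappa_n$. If each $b_\lambda$ is an output of DCA started at the unpenalized fit, then $P(\hat\beta=\hat\beta^o)\to1$.*

### 3.3 Other solutions

For two other natural paths, the correlation plays no role.

**Theorem 3 (Global minimizer and zero start).** *Assume Conditions (i)–(iv).*

*(a) Let each $b_\lambda$ be a global minimizer of (2.1). If $(a+1)f_0<1$, then $P(\hat\beta=\hat\beta^o)\to1$. If $(a+1)f_0>1$, the conclusions of Theorem 1 hold.*

*(b) Let each $b_\lambda$ be an output of DCA started at zero. Then the conclusions of Theorem 1 hold for every $f_0>0$.*

**Remark 1.** The interval $1/(a+1)<f_0<\liminf\kappa_n/a$ is never empty. On it, the tuned DCA is selection consistent, while exact minimization of the same objective gives a diverging number of false positives.

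**Remark 2.** Multiplying the response by $c>0$ replaces $f_0$ by $f_0/c$. The units of the response therefore decide whether Theorem 1 or Theorem 2 applies.

## 4. Examples

**Example 4.1 Autoregressive design.** Let $\Sigma_{jk}=r^{|j-k|}$ with $|r|<1$. Then $\mu_k^2=\min\{1,2(1-|r|)\}$ for every $k>s$.

To see this, take $v$ in (3.2) with at least two nonzero entries, and let $i<j$ be the extreme indices of its support. If $j=i+1$, then $v^T\Sigma v\ge(1-|r|)(v_i^2+v_j^2)\ge2(1-|r|)$, with equality for suitable entries $\pm1$. Otherwise the $i$-th and $j$-th predictors are conditionally independent given those between them, each with variance $1-r^2$. Then $v^T\Sigma v\ge2(1-r^2)\ge2(1-|r|)$. Consequently

$$\kappa=\max\big[1,\{2(1-|r|)\}^{-1/2}\big].$$

For median regression with $N(0,\sigma^2)$ errors and $a=3.7$, the theorems give Table 4.1.

Table 4.1: Noise levels at which validation returns the oracle estimator (thresholds rounded).

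| Solution | $0\le r\le0.5$ | $r=0.9$ |
|---|---|---|
| DCA from the unpenalized fit | $\sigma>1.476$ | $\sigma>0.660$ |
| Global minimizer | $\sigma>1.875$ | $\sigma>1.875$ |
| DCA from zero | none | none |

The two noise levels $\sigma=1$ and $\sigma=3$ that Wu and Liu (2009) use with $r=0.5$ lie on opposite sides of the threshold.

**Example 4.2 A few collinear pairs.** Suppose the predictors are independent, except for $\lfloor d^{\alpha'}\rfloor$ disjoint pairs of noise variables with correlation $r\in(1/2,1)$, where $0<\alpha'<1$. Then $\mu_k^2=2(1-r)$ for paired indices and $\mu_k^2=1$ for the rest. By (3.3),

$$\kappa^2\to\max\Big\{1,\frac{\alpha'}{2(1-r)}\Big\}.$$

With standard normal errors, $\tau=1/2$ and $a=3.7$, we have $af_0\approx1.476$. An independent design then yields order $\log d$ false positives. With $\sqrt d$ pairs at correlation $0.9$ we get $\kappa\to\sqrt{2.5}\approx1.581$, and the unpenalized start yields none. A vanishing fraction of the noise variables changes the outcome for all of them.

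## 5. Discussion

We have determined the number of false positives of validation-tuned SCAD quantile regression, away from the critical values, for designs with decaying correlation. The result depends on which stationary points are computed. The local solutions created by the unpenalized start are useful, because they make undersized penalty levels visible to the tuning sample.

We have not treated the critical values themselves, dimensions of order $n^{1/3}$ or more, non-Gaussian designs, or coefficients that shrink with $n$. The asymptotics are driven by $\log d$, so they should not be read as numerical predictions for a handful of noise variables.

## Supplement

Conditions (i)–(iv) are in force. The positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one. Condition (ii) bounds the absolute row sums of $\Sigma$, and hence its operator norm. We write $\Sigma_A$ for the principal submatrix on an index set $A$.

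*Proof of Lemma 1.* Since $X(t)=\int_0^t\log(t/r)\,dB(r)$,

$$EX(t)X(t')=t\{2+\log(t'/t)\},\qquad0<t\le t'.\tag{S.1}$$

Also $X(c\,\cdot)$ has the law of $\sqrt cX(\cdot)$, and $X(t)/t\to0$ as $t\to\infty$, so the maximum is attained. A continuous Gaussian process on a $\sigma$-compact metric space whose increments all have nonzero variance almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). This gives uniqueness.

The event that $X(t)>\sqrt t$ for arbitrarily small $t$ has probability at least $P\{X(1)>1\}$. By Blumenthal's zero–one law it has probability one, so $T>0$.

Let $H=X(T)-T$. By (S.1), $E\{X(t)-X(t')\}^2\le2|t-t'|$. The Sudakov–Fernique inequality gives $EH\le E\max_t\{\sqrt2B(t)-t\}=1$. For $0<c<1$, the maximum of $X(t)-ct$ has the law of $H/c$ and is at least $H+(1-c)T$. Hence $ET\le EH/c$, and we let $c\uparrow1$. □

We now rescale. Put $S=\{1,\dots,s\}$ and

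$$M=\sqrt{2\log d_0},\qquad u=\frac{f_0\sqrt n}{\omega}(b-\beta_0),\qquad\ell=\frac{\sqrt n\lambda}{\omega},$$

$$L(u)=\frac{f_0}{\omega^2}\sum_{i=1}^n\{\rho_\tau(y_i-x_i^Tb)-\rho_\tau(\epsilon_i)\}.$$

Let $V(u)$ be the same expression summed over the tuning sample. Let $u_\lambda,\hat u,u^o,\hat\ell$ correspond to $b_\lambda,\hat\beta,\hat\beta^o,\hat\lambda$.

On this scale a noise coordinate carries the penalty $P_\ell(|u_j|)$, where $P_\ell(t)=f_0p_\ell(t/f_0)$. Its derivative $q$ equals $\ell$ on $[0,f_0\ell]$ and decreases linearly to zero at $af_0\ell$. Beyond that point $P_\ell=(a+1)f_0\ell^2/2$.

Each point that we study comes with a subgradient $g\in\partial L(u)$:

- At a stationary point, $\|g\|_\infty\le\ell$, and $g_j=-\omega^{-1}\sqrt n\,p'_\lambda(|b_j|)\operatorname{sign}(b_j)$ whenever $b_j\neq0$.
- At a minimizer of (2.2), $-g_j$ is a subgradient of the rescaled $j$-th penalty term, so $\|g\|_\infty\le2\ell$.
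- At the unpenalized fit, $g=0$.

Finally, let $\psi_i=\tau-I(\epsilon_i<0)$ and $\xi=(\sum_i\psi_i^2)^{-1/2}\sum_i\psi_ix_i$. Conditioning on the errors shows that $\xi\sim N(0,\Sigma)$ exactly. Let $\xi'$ be its analogue in the tuning sample.

The next lemma is a linearization of the type given by He and Shao (2000).

**Lemma 2 (Linearization).** *Let $R=\sqrt d\log n$. Whp, for all $\|u\|\le R$ and $g\in\partial L(u)$,*

$$g=\Sigma u-\xi+e,\qquad\|e\|\le n^{-c}.\tag{S.2}$$

*Moreover, whp every $u$ with a subgradient of norm at most $c_0R/2$ has $\|u\|\le R$, and $u^o_S=\Sigma_S^{-1}\xi_S+O(n^{-c})$.*

*Proof of Lemma 2.* We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a class with envelope $F$ has uniform $L_2$ covering numbers at most $(A/\varepsilon)^v$ at radius $\varepsilon\|F\|_2$, where $A\ge e$ and $v\geq1$, and has second moments at most $\sigma^2\le\|F\|_2^2$. Then the expected supremum of its empirical process is at most

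$$C\{\sigma\sqrt{v\Gamma}+n^{-1/2}v\Gamma\|\max_iF_i\|_2\},\qquad\Gamma=\log(A\|F\|_2/\sigma),$$

where $F_i$ is the envelope at the $i$-th observation.

Apply this to the functions $(z^Tx)\{I(\epsilon<x^T\delta)-I(\epsilon<0)\}$ with $\|z\|=1$ and $\|\delta\|\le\omega R/(f_0\sqrt n)$. They are built from linear functions and half-space indicators, so we may take $F=\|x\|$, $v=Cd$ and $A=C$. As $f$ is bounded, we may take $\sigma^2=CR/\sqrt n$. The resulting bound is $O\{(d^3/n)^{1/4}\log^2n\}$.

Next, $E[x\{I(\epsilon<x^T\delta)-\tau\}]=f_0\Sigma\delta+O(\|\delta\|^2)$. Almost surely at most $d$ residuals vanish at any $b$. Thus, with $\delta=b-\beta_0$, every subgradient is within $Cd\max_i\|x_i\|/\sqrt n$ of

$$(\omega\sqrt n)^{-1}\sum_ix_i\{I(\epsilon_i<x_i^T\delta)-\tau\}.$$

Replacing $(\omega\sqrt n)^{-1}\sum_i\psi_ix_i$ by $\xi$ costs $O_p(\sqrt{d/n})$. All these errors are polynomially small by Condition (iii), which proves (S.2).

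If $\|u\|>R$, put $u'=Ru/\|u\|$ and take $g'\in\partial L(u')$. Monotonicity of $\partial L$ and $\|\xi\|=O_p(\sqrt d)$ give $g^Tu'\ge g'^Tu'>c_0R^2/2$. This is impossible if $\|g\|\le c_0R/2$. It is also impossible for $u^o$, which is supported on $S$ and has a subgradient with $g_S=0$. The formula for $u^o_S$ now follows from (S.2). □

When $\ell=O(M)$, all three kinds of points listed above have $\|g\|=o(R)$. Hence (S.2) applies to them, and their coefficients in $S$ have the true signs and exceed $a\lambda$ in magnitude. We use this without further comment.

Define $\underline\ell$ and $\ell_t$, for $t>0$, by

$$d_0P(|\xi_1|>\underline\ell)=M^4,\qquad d_0P(|\xi_1|>\ell_t)=tM^2.$$

Gaussian tail estimates give $M-\underline\ell\to0$ and $M(\ell_t-\ell_{t'})\to\log(t'/t)$. Put

$$N(\ell)=\#\{j>s:|\xi_j|>\ell\},\qquad J=\{j>s:|\xi_j|>\underline\ell-1/M\}.$$

Let $z(\ell)$ have entries $\operatorname{sign}(\xi_j)(|\xi_j|-\ell)_+$ for $j>s$, and zero on $S$.

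**Lemma 3 (Large scores).**

*(a) Whp $\underline\ell<\max_{j>s}|\xi_j|\le\|\xi\|_\infty\le M$. Also $|J|=O_p(M^4)$ and $\|z(\underline\ell)\|^2/M^2\xrightarrow{P}2$.*

*(b) For fixed $0<t\le t'$, we have $N(\ell_t)/M^2\xrightarrow{P}t$ and $z(\ell_t)^Tz(\ell_{t'})\xrightarrow{P}t\{2+\log(t'/t)\}$.*

*(c) For some $c_1>0$, whp the following holds: if $j\in S\cup J$, $k\ne j$ and $|\Sigma_{jk}|>d^{-c_1}$, then $|\xi_k|\le(1-c_1)M$.*

*Proof of Lemma 3.* Gebelein's (1941) inequality states that, for a standard normal pair $(Y,Y')$ with correlation $r$,

$$|\operatorname{Cov}\{h(Y),h'(Y')\}|\le|r|\{\operatorname{Var}h(Y)\operatorname{Var}h'(Y')\}^{1/2}.\tag{S.3}$$

Hence $\operatorname{Var}\sum_{j>s}h(\xi_j)\le Cd\,Eh(\xi_1)^2$. If $\ell/M\to1$, then given $|\xi_j|>\ell$, the variable $M(|\xi_j|-\ell)$ converges to a standard exponential with all its moments. Parts (a) and (b) follow from Chebyshev's inequality and the bound $dP(|\xi_1|>M)\to0$.

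For (c), each row of $\Sigma$ has at most $Cd^{c_1}$ entries above $d^{-c_1}$ in magnitude. A union bound handles $j\in S$ when $c_1$ is small. For $j\ne k$ we have $|\Sigma_{jk}|\le1-c_0$. Considering $\xi_j\pm\xi_k$ gives

$$P\{|\xi_j|\wedge|\xi_k|>(1-c_1)M\}\le4d_0^{-2(1-c_1)^2/(2-c_0)}.$$

For small $c_1$ this is $o(d^{-1-c_1})$, and a union bound handles $j\in J$. □

Call a stationary point *tame* if $|b_j|\ge a\lambda$ for $j\le s$ and $|b_j|\le\lambda$ for $j>s$. The second requirement reads $|u_j|\le f_0\ell$.

**Lemma 4 (Tame points).** *There is $\Delta=d^{-c}$ such that whp, for all $\ell\ge\underline\ell$, every tame $u$ with $\|u\|\le R$ is supported on $S\cup J$ and satisfies*

$$\|u-u^o-z(\ell)\|\le\Delta,\qquad N(\ell+\Delta)\le\#\{j>s:u_j\ne0\}\le N(\ell-\Delta).$$

*In particular, $u=u^o$ if $\ell\ge M+1$.*

*Proof of Lemma 4.* Put $\bar u=u^o+z(\ell)$ and $\bar g=\Sigma\bar u-\xi$. Then $\|\bar u\|_\infty=O_p(1)$ uniformly in $\ell$. Define $\sigma_j=0$ on $S$, $\sigma_j=\xi_j-z_j(\ell)$ on $J$, and $\sigma_j=-\bar g_j$ elsewhere.

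By Lemma 3(c), an index in $J$ has correlation at most $d^{-c_1}$ in magnitude with every other index in $S\cup J$. With the formula for $u^o_S$, this gives $\|\bar g+\sigma\|\le d^{-c}$.

Take $k\notin S\cup J$. If $|\Sigma_{jk}|\le d^{-c_1}$ for all $j\in S\cup J$, then $|\bar g_k|\le\underline\ell-1/M+d^{-c}$. Otherwise $|\bar g_k|\le(1-c_1)M+O_p(1)$. In both cases

$$|\bar g_k|\le\ell-1/(2M).\tag{S.4}$$

Thus $\sigma$ is a subgradient of $\ell\sum_{j>s}|u_j|$ at $\bar u$. By tameness, $-g$ is a subgradient of the same function at $u$. Monotonicity gives

$$0\ge(u-\bar u)^T(g+\sigma)=(u-\bar u)^T\{\Sigma(u-\bar u)+\bar g+\sigma+e\}.$$

Hence $\|u-\bar u\|$ and $\|g-\bar g\|$ are $O(d^{-c})$. A nonzero noise coordinate has $|g_j|=\ell$. By (S.4) it lies in $J$, and then $|\xi_j|\ge\ell-O(d^{-c})$. Decreasing $c$ gives the stated bounds. If $\ell\ge M+1$, then $u$ is supported on $S$ and $g_S=0$, so $u=u^o$. □

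The next lemma uses conjugation by a weight, a device due to Combes and Thomas (1973). It needs only a sign condition, so it applies to DCA iterates however many steps have been taken. For $\eta\in(0,1]$, set

$$w_{jk}=\{1+\eta D(j,k)\}^{-\nu},\qquad\|v\|_{(k)}^2=\sum_jw_{jk}^2v_j^2.$$

**Lemma 5 (Localization).** *For a sufficiently small fixed $\eta$, we have $\|\Sigma v\|_{(k)}\le C\|v\|_{(k)}$. Moreover, if $v_j(\Sigma v-\zeta)_j\le0$ for every $j$, then $\|v\|_{(k)}\le C\|\zeta\|_{(k)}$ for every $k$.*

*Proof of Lemma 5.* Let $W=\operatorname{diag}(w_{1k},\dots,w_{dk})$. The triangle inequality and Schur's test give

$$\|W\Sigma W^{-1}-\Sigma\|\le\max_i\sum_j|\Sigma_{ij}|\big[\{1+\eta D(i,j)\}^\nu-1\big].$$

Since $\gamma>2\nu$, the right side tends to zero with $\eta$, uniformly in $n$. Fix $\eta$ so that it is at most $c_0/2$. The first claim follows. Under the sign condition,

$$\tfrac12c_0\|Wv\|^2\le v^TW^2\Sigma v\le v^TW^2\zeta\le\|Wv\|\|W\zeta\|.\qquad\square$$

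The growth bound in Condition (ii) gives

$$\sum_jw_{jk}^2\le C,\qquad\sum_{j:D(j,k)>r}w_{jk}^2\le Cr^{-\nu}.\tag{S.5}$$

A stationary point with $\ell=O(M)$ has $g_S=0$ and $u_jg_j\le0$ for all $j$. Lemma 5 with $\zeta=\xi-e$ shows that whp

$$|u_k|+|g_k|\le C(\|\xi\|_{(k)}+1)\le C_1M\quad\text{for all }k,\tag{S.6}$$

where the constants do not depend on $\ell$.

**Lemma 6 (The selected point).** *For every stationary path, $\|\hat u\|=o_p(M)$, and whp $\hat\ell\ge\underline\ell$ and $\hat u$ is tame.*

*Proof of Lemma 6.* Let $C_2=\max(2,C_1/f_0)$. The grid has a point with $C_2M\le\ell\le2C_2M$. There $u_\lambda$ is tame by (S.6), so it equals $u^o$ by Lemma 4. Hence $V(\hat u)\le V(u^o)=O_p(1)$.

Condition (i) gives $E\{\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)\}\ge c\min(t^2,|t|)$. Thus $EV(u)\ge c\|u\|\min(\|u\|,\sqrt n)$ for fixed $u$. Since $\rho_\tau$ is Lipschitz, $V(u)-EV(u)$ is sub-Gaussian with variance proxy $C\|u\|^2$. Choose $k_n=o(M)$ with $k_n^2/\log(2|\Lambda|)\to\infty$. Conditionally on the training sample, a union bound gives whp

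$$V(u_\lambda)\ge\|u_\lambda\|\{c\min(\|u_\lambda\|,\sqrt n)-k_n\}\quad\text{for all }\lambda\in\Lambda.$$

Therefore $\|\hat u\|\le Ck_n$ whp, and (S.2) applies to $\hat u$.

Because $\|g\|_\infty\le\hat\ell$, we have $\|z(\hat\ell)\|\le\|\xi+g\|=o_p(M)$. Lemma 3(a) forces $\hat\ell\ge\underline\ell$, and so $|\hat u_j|\le f_0\hat\ell$ for $j>s$.

For $j\le s$, (S.2) gives $|g_j|=o_p(M)$, which is less than $\hat\ell$. Stationarity then implies $(a\hat\lambda-|\hat\beta_j|)_+=o_p(M/\sqrt n)$. Thus $a\hat\lambda\le\beta_{\min}+o_p(n^{-1/4})$. By Condition (iv), whp $\hat\lambda\le\beta_{\min}/a-n^{-1/4}$, so $|\hat\beta_j|\ge a\hat\lambda$ for $j\le s$. □

**Lemma 7 (Limit law).** *Suppose that whp $u_\lambda$ is tame at all grid points with $\underline\ell\le\ell\le2M$. Then the conclusions of Theorem 1 hold.*

*Proof of Lemma 7.* If $\hat\ell>2M$, Lemmas 4 and 6 give $\hat u=u^o$. This is also the value of the path at a grid point in $[M+1,2M]$. We may therefore assume $\hat\ell\in[\underline\ell,2M]$. In this range $\|u_\lambda\|\le2M$ whp.

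The remainder $\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)+t\psi_i$ is bounded by $|t|I(|\epsilon_i|\le|t|)$ and has mean $f_0t^2/2+O(|t|^3)$. Put $\theta_n=m/n$. For fixed $u$, the nonlinear part of $V(u)$ thus has mean $\theta_nu^T\Sigma u/2+O(\|u\|^3/\sqrt n)$ and variance $O(\|u\|^3/\sqrt n)$. Since $|\Lambda|=n^{o(1)}$, Chebyshev's inequality gives

$$V(u_\lambda)=\tfrac12\theta_nu_\lambda^T\Sigma u_\lambda-\sqrt{\theta_n}\,u_\lambda^T\xi'+o_p(1),$$

uniformly over the grid points in this range. By Lemmas 3(c) and 4, with the same uniformity,

$$V(u_\lambda)-V(u^o)=\tfrac12\theta_n\|z(\ell)\|^2-\sqrt{\theta_n}\,z(\ell)^T\xi'+o_p(1).\tag{S.7}$$

Reparametrize the continuous curve $z(\ell)$ by $t=\|z(\ell)\|^2/2$, and write it as $z[t]$. The parameter $t$ ranges over $[0,\{1+o_p(1)\}M^2]$. Put $X_n(t)=z[t]^T\xi'$, and let $\hat t$ correspond to $\hat\ell$. By (S.7), $\hat t$ maximizes $\sqrt{\theta_n}X_n(t)-\theta_nt$ over the grid, up to $o_p(1)$.

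Given the training sample, $X_n$ is centered Gaussian, with covariance $z[t]^Tz[t']+o_p(1)$ by Lemma 3(c). The product $z(\ell)^Tz(\ell')$ is monotone in each argument. Lemma 3(b) therefore shows that this covariance converges in probability to (S.1).

The entries of $z[t]$ keep their signs and grow in magnitude with $t$. Hence $\|z[t]-z[t']\|^2\le2|t-t'|$, and the increments of $X_n$ have conditional variance at most $C|t-t'|$. By Kolmogorov's criterion, $X_n$ converges weakly to $X$ on compact intervals.

The Sudakov–Fernique inequality also gives $E\sup_{t\le r}|X_n(t)|\le C\sqrt r$. Summing over dyadic intervals yields

$$E\sup_{t\ge r}|X_n(t)|/t\le C/\sqrt r.$$

Since $t=0$ is a grid value, $\hat t=O_p(1)$.

The grid spacing in $\ell$ is $o(1/M)$, while $M(\ell_t-\ell_{t'})\to\log(t'/t)$. So the grid values of $t$ become dense in every compact interval, and $\hat t$ is a maximizer over all $t$ up to $o_p(1)$. A tight sequence of such near-maximizers converges in law to the unique maximizer of the continuous limit process (van der Vaart and Wellner, 1996, Theorem 3.2.2). By Lemma 1 and scaling,

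$$\hat t\xrightarrow{\mathcal L}\operatorname*{argmax}_{t\ge0}\{\sqrt\theta X(t)-\theta t\}\overset{\mathcal L}{=}T/\theta.$$

By monotonicity, $N(\ell_t)/M^2\to t$ and $\|z(\ell_t)\|^2/2\to t$ in probability, uniformly on compact subsets of $(0,\infty)$. Since $T>0$ and $\Delta=o(1/M)$, Lemma 4 gives $\mathrm{FP}/M^2=\hat t+o_p(1)$. It also gives $\|\hat u_S-u^o_S\|\le\Delta$ and $\|\hat u-u^o\|^2=2\hat t+o_p(1)$. These are the required conclusions. □

**Lemma 8 (Clusters).** *Put $\chi_k=\min(1,\kappa\mu_k)$. Whp, for every $\ell\in[\underline\ell,2M]$ and every stationary $u$, the nonzero noise coordinates can be partitioned into sets $A$ of bounded size such that*

$$\|(\Sigma u)_A-\Sigma_Au_A\|=o(M),\qquad\|\Sigma_A^{-1/2}\xi_A\|\le\{\chi_k+o(1)\}M\quad\text{for all }k\in A.$$

*The $o(\cdot)$ terms are uniform.*

*Proof of Lemma 8.* Let $r=\log M$, and let $B_k$ be the $D$-ball of radius $r$ around a noise index $k$. The variable $E_k=\|\Sigma_{B_k}^{-1/2}\xi_{B_k}\|$ is the norm of a standard normal vector of dimension $|B_k|=o(M^2)$. Gaussian concentration, $\chi_k^2\ge c_0$ and (3.3) give

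$$\sum_{k>s}P\{E_k>|B_k|^{1/2}+(M+1)\chi_k\}\le e^{-c_0M}\sum_{k>s}d_0^{-\chi_k^2}\le2e^{-c_0M}.$$

So whp $E_k\le\{\chi_k+o(1)\}M$ and $\|\xi_{B_k}\|\le CM$ for all $k>s$. Using (S.5) and $\|\xi\|_\infty\le M$,

$$\sum_{j:D(j,k)\le r/2}\|\xi\|_{(j)}^2\le C\|\xi_{B_k}\|^2+Cr^\nu r^{-\nu}M^2\le CM^2.$$

A nonzero noise coordinate has $|u_j|>f_0\ell$ or $|g_j|=\ell$. By (S.6) it has $\|\xi\|_{(j)}\ge cM$. Hence each ball of radius $r/2$ around a noise index contains at most $K$ such coordinates, for a constant $K$.

Link two nonzero noise coordinates if their distance is at most $r/(2K)$, and let the sets $A$ be the connected components. A connected set of $K+1$ coordinates would lie within $r/2$ of each of its members. Thus $|A|\le K$, and $A\subset B_k$ for every $k\in A$.

The norm $\|\Sigma_A^{-1/2}\xi_A\|$ is the maximum of $v^T\xi/(v^T\Sigma v)^{1/2}$ over $v\neq0$ supported on $A$. It is therefore at most $E_k$, which is the second bound.

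For the first bound, (S.6) shows that $S$ contributes $O_p(1)$ to $(\Sigma u)_A$. The other components are at distance more than $r/(2K)$ and contribute $O(Mr^{\nu-\gamma})=o(M)$. □

*Proof of Theorem 1.* By Lemma 7, it suffices to show that whp every stationary point with $\ell\in[\underline\ell,2M]$ is tame. Take a cluster $A$ from Lemma 8 and put $\pi_j=\operatorname{sign}(u_j)q(|u_j|)$ for $j\in A$. Stationarity and (S.2) give $\xi_A=\Sigma_Au_A+\pi+o(M)$. Let $k$ minimize $|u_j|$ over $A$, and write $t=|u_k|$. Then

$$u_A^T\Sigma_Au_A+2u_A^T\pi+\pi^T\Sigma_A^{-1}\pi\le\{\chi_k+o(1)\}^2M^2.\tag{S.8}$$

The vector $u_A/t$ is admissible in (3.2), so the first term is at least $\mu_k^2t^2$. The second is at least $2tq(t)\ge2\mu_ktq(t)$. The third is at least $\pi_k^2/\Sigma_{kk}=q(t)^2$. Therefore

$$\mu_kt+q(t)\le\{\chi_k+o(1)\}M.$$

The left side is linear in $t$ on $[f_0\ell,af_0\ell]$ and increasing afterwards. For $t\ge f_0\ell$ it is thus at least

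$$\ell\min(1+f_0\mu_k,\ af_0\mu_k)\ge(1+c)\chi_k\ell,$$

because $af_0>\limsup\kappa_n$. Since $\ell\ge M-o(1)$ and $\chi_k\ge\sqrt{c_0}$, this is impossible.

Hence $t<f_0\ell$ and $q(t)=\ell$. Returning to (S.8), we get $u_A^T\Sigma_Au_A\le\{1+o(1)\}M^2-\ell^2\le o(M^2)$. Every noise coordinate is therefore $o(M)$, and $u$ is tame. □

*Proof of Theorem 2.* Fix $\delta\in(0,1/2)$ with $(1+\delta)af_0<(1-2\delta)\kappa$ for all large $n$. We show that whp DCA retains a large noise coefficient at every $\ell\le(1+\delta)M$.

*Step 1: the minimizers in (3.2) are local.* Let $v^k$ attain $\mu_k$. Its support size and its $L_1$ norm are at most $\|v^k\|^2\le1/c_0$. Suppose $v^k=v'+v''$, where the two supports are nonempty and at distance more than $r_0$, and $v'_k\ne0$. Then

$$\mu_k^2\ge v'^T\Sigma v'+c_0-2C_0c_0^{-2}(1+r_0)^{-\gamma}.$$

For a large constant $r_0$ this contradicts minimality. So $v^k$ is supported within a bounded distance of $k$.

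*Step 2: some minimizer looks like a signal.* Put

$$Y_k=\xi^Tv^k/\mu_k,\qquad\zeta^k=\xi-Y_k\Sigma v^k/\mu_k.$$

Then $Y_k\sim N(0,1)$ is independent of $\zeta^k$, and $E\|\zeta^k\|_{(k)}^2\le C$ by (S.5). Let $Z$ count the indices with $Y_k>(1-\delta)\kappa\mu_kM$. By (3.3),

$$EZ\ge\frac cM\sum_{k>s}d_0^{-(1-\delta)^2\kappa^2\mu_k^2}\ge\frac cMd_0^{\delta c_0}\to\infty.$$

By Step 1, the correlation matrix of the $Y_k$ has bounded absolute row sums. Thus (S.3) gives $\operatorname{Var}Z\le C\,EZ$, and whp $Z\ge EZ/2$. By independence and Markov's inequality, the expected number of counted indices with $\|\zeta^k\|_{(k)}>\sqrt M$ is at most $C\,EZ/M$.

Hence whp some counted index $k$ has $\|\zeta^k\|_{(k)}\le\sqrt M$. Fix it and set $u^*=Y_kv^k/\mu_k$. Then $\xi=\Sigma u^*+\zeta^k$, and the nonzero entries of $u^*$ exceed $(1-\delta)\kappa M$ in magnitude.

*Step 3: DCA never removes it.* Let $\ell\le(1+\delta)M$. We claim that every iterate satisfies

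$$(u_j-u_j^*)g_j\le0\quad\text{for all }j.\tag{S.9}$$

This holds at the unpenalized fit, where $g=0$. Suppose it holds at some iterate. Since $g=\Sigma(u-u^*)-\zeta^k+e$, Lemma 5 gives $\|u-u^*\|_{(k)}\le C\sqrt M$. By Step 1, on the support of $u^*$ the entries of $u$ then have the signs of $u^*$ and exceed $(1-2\delta)\kappa M>af_0\ell$ in magnitude. In the original scale, they exceed $a\lambda$.

Now consider the next subproblem (2.2). Each term $\lambda|b_j|-h_jb_j$ is convex, nonnegative, and zero at $b_j=0$. If $|b_j^{(t)}|\ge a\lambda$, it vanishes on the whole half-line containing $b_j^{(t)}$. The latter case applies on $S$ and on the support of $u^*$. So every rescaled penalty term is minimized at $u_j^*$, and monotonicity of its subdifferential gives (S.9) for the next iterate.

It follows that no output with $\ell\le(1+\delta)M$ is tame. Lemma 6 gives $\hat\ell>(1+\delta)M$ whp, and Lemma 4 gives $\hat u=u^o$. □

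*Proof of Theorem 3.* (a) For $\ell\le2M$ and $\|u\|\le R$, the penalty on $S$ is constant. Up to that constant, the rescaled objective is $\mathcal Q(u)=L(u)+\sum_{j>s}P_\ell(|u_j|)$. Integrating (S.2) along segments shows that, on this ball, increments of $L$ agree with those of $u^T\Sigma u/2-\xi^Tu$ up to $n^{-c}$ times the distance.

Suppose first that $(a+1)f_0<1$, and choose $\delta\in(0,1)$ with $(1+\delta)^2(a+1)f_0<1$. At the selected level, Lemma 6 gives

$$\mathcal Q(\hat u)\ge-(\|\xi_S\|+\|z(\hat\ell)\|+1)\|\hat u\|=-o_p(M^2).$$

Let $j$ maximize $|\xi_j|$ over the noise indices. If $\hat\ell\le(1+\delta)M$, the vector whose only nonzero entry is $u_j=\xi_j$ has objective at most

$$-\tfrac12\xi_j^2+\tfrac12(a+1)f_0\hat\ell^2+o(1)\le-cM^2.$$

This contradicts global minimality. So whp $\hat\ell>(1+\delta)M$, and $\hat u=u^o$ by Lemma 4.

Suppose next that $(a+1)f_0>1$. Let $u$ be a global minimizer with $\ell\in[\underline\ell,2M]$, let $A$ be one of its clusters, and put $t=(u_A^T\Sigma_Au_A)^{1/2}$. Setting $u_A$ to zero cannot lower the objective. By Lemma 8,

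$$\tfrac12t^2+\sum_{j\in A}P_\ell(|u_j|)\le u_A^T\xi_A+o(M)t\le\{\ell+o(M)\}t.$$

As in Zhang and Zhang (2012), we reduce to one dimension by subadditivity. The unit variances give $t\le\|u_A\|_1$, so $\sum_{j\in A}P_\ell(|u_j|)\ge P_\ell(t)$. Hence

$$G(t):=\tfrac12t^2+P_\ell(t)-\ell t\le o(M)t.$$

The derivative $G'$ equals $t$ on $[0,f_0\ell]$, is linear on $[f_0\ell,af_0\ell]$, and equals $t-\ell$ afterwards. So $G$ can have a local minimum in $(0,\infty)$ only at $t=\ell>af_0\ell$. There its value is $\{(a+1)f_0-1\}\ell^2/2>0$. Thus $G>0$ on $(0,\infty)$.

The ratio $G(t)/(\ell t)$ is a fixed continuous function of $t/\ell$ that tends to infinity at infinity. It follows that $t=o(M)$. Hence $u$ is tame, and Lemma 7 applies.

(b) Let $\ell\in[\underline\ell,2M]$, so that $\|z(\ell)\|_\infty\le1$ whp. If $h_j=0$ in (2.2) for a noise index $j$, the new iterate has $u_jg_j=-\ell|u_j|$. Since $|\xi_j-z_j(\ell)|\le\ell$, this implies

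$$u_j\{\Sigma u-z(\ell)+e\}_j\le0.\tag{S.10}$$

At the first step $h=0$. Apply Lemma 5 with $\zeta=z(\ell)-e$ off $S$, and with $\zeta_j=(\Sigma u)_j=g_j+\xi_j-e_j=O(M)$ on $S$. It gives $|u_k|\le C(1+M\sum_{j\le s}w_{jk})$. Hence $|u_k|\le f_0\ell$ outside a deterministic set $S'\supset S$ of bounded size.

Suppose an iterate after the initial one has this property. Its successor satisfies (S.10) off $S'$. On $S'$ it satisfies $u_jg_j\le0$, because each rescaled penalty term is minimized at $u_j=0$. Apply Lemma 5 with $\zeta=\xi-e$ on $S'$ and $\zeta=z(\ell)-e$ elsewhere. This gives

$$\|u\|_\infty\le C(1+\|\xi_{S'}\|)=O_p(1).$$

By induction, the same bound holds for all later iterates, and so for the output. The output is therefore tame, and Lemma 7 completes the proof. □
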